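# The Worst-Case Misclassification Rate of Linear Discriminant Analysis on Locally Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The misclassification rate of linear discriminant analysis (LDA) on non-Gaussian data can be bounded by its Gaussian rate plus a Kullback–Leibler term. That term grows with the dimension, even when every feature is nearly Gaussian. In this paper, we ask how badly LDA can perform when the data follow a sparse graph and each feature, given its neighbors, is within divergence $\varepsilon$ of the Gaussian model. The answer depends on the product $c=\kappa d\varepsilon$, where $\kappa$ is the condition number and $d$ is the row sparsity. Every linear classifier stays within $\sqrt{2c}$ of its Gaussian rate in any dimension, with no mixing or tail assumption. For large $d$, the possible distributions of the discriminant score form exactly a Fisher-information ball. This determines the worst-case rate of LDA and the minimax rate over all classifiers. The two coincide when $c$ is below a positive constant, and their ratio tends to two as $c\to\infty$.**

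***Index Terms*— Classification, Fisher information, graphical models, linear discriminant analysis, robustness.**

## I. Introduction

LINEAR discriminant analysis is derived for Gaussian classes, but it is routinely applied to other data. In high dimension it is often combined with a sparse estimate of the precision matrix. Sparse discriminant analysis (SDA) and its debiased version $\mathcal{DBSDA}$ [1] are two examples.

To justify such classifiers beyond the Gaussian model, Xiong *et al.* [1, Th. 3] use Pinsker's inequality to obtain a bound of the form

$$\mathrm{err}\le \mathrm{err}_{\mathcal N}+\sum_{\ell\in\{+,-\}}\pi_\ell\sqrt{D_{\rm KL}(P_\ell\|\mathcal N_\ell)/2}.\tag{1}$$

Here $P_\ell$ is the distribution of class $\ell$, $\pi_\ell$ is its prior, and $\mathcal N_\ell$ is its nearest Gaussian. If $p$ independent features each have divergence $\varepsilon$, the last term is $\sqrt{p\varepsilon/2}$. The bound then becomes vacuous as $p$ grows. The moment bound of [2] is free of $p$, but gains nothing from closeness to a Gaussian.

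The sparse graph assumed elsewhere in [1] plays no role in (1). It suggests measuring non-Gaussianity one neighborhood at a time, which leads to our question. *If each feature is nearly Gaussian given its neighbors, how large can the misclassification rate be?* The difficulty is that a linear score adds up $p$ dependent errors, and a sparse graph does not prevent long-range dependence.

*Our Contributions:* We answer the question in four steps.

1) We replace the last term of (1) by $\sqrt{2\kappa d\varepsilon}$ for every linear classifier, including trained SDA and $\mathcal{DBSDA}$ (Theorem 1).
2) We identify all limiting distributions of the score as $d\to\infty$ (Theorem 2). This gives the exact asymptotic worst-case rate of LDA, and its order for every $d\ge2$ (Theorem 3).
3) For any prescribed sequence of graphs, we give a necessary and sufficient condition for the Gaussian error formula to remain valid (Theorem 4).
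4) We find the minimax rate over all classifiers. LDA attains it when $\kappa d\varepsilon$ is small, but not when it is large (Theorem 5).

Section II sets up the model. Section III treats linear classifiers, and Section IV treats arbitrary ones. Section V gives examples. Sections VI and VII discuss earlier work and conclude.

## II. Preliminaries

In this section, we first define the discriminant score and the data model. We then recall two analytic tools. Table I collects the recurring symbols.

TABLE I. Summary of Notations

| Symbol | Definition |
|---|---|
| $\Sigma,\Theta$ | within-class covariance matrix and its inverse |
| $L$, $z$ | discriminant score and half the Mahalanobis distance |
| $d,\kappa,\varepsilon$ | sparsity, condition number, local divergence |
| $c$ | the product $\kappa d\varepsilon$ |
| $\phi,\Phi$ | standard normal density and CDF |
| $X_{-i}$ | all features except $X_i$ |
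| $h$, $I$ | differential entropy and Fisher information |

### A. LDA for Binary Classification

The classes $P_\pm$ have densities on $\mathbb R^p$, means $\mu_\pm$, and a common covariance $\Sigma=\Theta^{-1}$. Put $\delta=\mu_+-\mu_-$ and $2z=(\delta^T\Theta\delta)^{1/2}>0$. The score

$$L(x)=\frac1{2z}\,\delta^T\Theta\Big(x-\frac{\mu_++\mu_-}2\Big)$$

has mean $\pm z$ and variance one under $P_\pm$. Priors are equal unless stated otherwise. The LDA rule $\mathrm{sign}\,L$ then has error $\Phi(-z)$ on Gaussian data.

### B. Locally Gaussian Data

Let $X\sim P$, and let $\mathcal N$ be the Gaussian with the same mean and covariance. The *local divergence* of feature $i$ is

$$\varepsilon_i=\mathbb E\,D_{\rm KL}\big(P(\cdot|X_{-i})\,\|\,\mathcal N(\cdot|X_{-i})\big)=\frac12\log\frac{2\pi e}{\Theta_{ii}}-h(X_i|X_{-i}).\tag{2}$$

A symmetric matrix *fits* a graph $G$ if it vanishes at all pairs of distinct nonadjacent vertices. We impose the following on both classes, with a common graph $G$.

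*Assumption 1:* The distribution is Markov on $G$, meaning that the law of $X_i$ given $X_{-i}$ depends only on the neighbors of $i$. The matrix $\Theta$ fits $G$. Each vertex has at most $d-1$ neighbors.

*Assumption 2:* $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.

*Assumption 3:* $\varepsilon_i\le\varepsilon$ for all $i$, where $\varepsilon>0$.

As in [1], each row of $\Theta$ then has at most $d$ nonzero entries. The first two parts of Assumption 1 are equivalent for Gaussian data. Section V shows that neither can be dropped in general.

Let $\vartheta_G$ be the maximum of $\lambda_{\max}(K)$ over positive semidefinite $K$ that fit $G$ and have unit diagonal. This is the Lovász number of the complement of $G$. It is at most the chromatic number of $G$ [3], and hence at most $d$. By rescaling, every positive semidefinite $K$ that fits $G$ satisfies

$$K\preceq\vartheta_G\,\mathrm{diag}(K).\tag{3}$$

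### C. Fisher Information and Stein's Equation

For a density $q$ on $\mathbb R$, let

$$I(q)=\sup_{f\in C_c^1}\Big(\int f'q\Big)^2\Big/\int f^2q.\tag{4}$$

This functional is convex and lower semicontinuous. When finite, it equals $\int q'^2/q=4\int((\sqrt q)')^2$ [4, Sec. 4.4]. Define the *Fisher-information ball*

$$\mathcal F_c=\Big\{q:\ \int xq=0,\ \int x^2q\le1,\ I(q)\le1+2c\Big\}.$$

It is convex and closed. It is compact in $L^1$, since its members are tight and satisfy $\int|q'|\le\sqrt{1+2c}$. The equality case of the Cramér–Rao inequality gives $\mathcal F_0=\{\phi\}$. By convexity,

$$q\in\mathcal F_c,\ 0\le t\le1\quad\Longrightarrow\quad tq+(1-t)\phi\in\mathcal F_{tc}.\tag{5}$$

For $t\in\mathbb R$, Stein's equation $f'(x)-xf(x)=\mathbf 1\{x\le t\}-\Phi(t)$ has a Lipschitz solution $f_t$ with [5, Lemma 2.3]

$$0<f_t\le\sqrt{2\pi}/4,\qquad|xf_t(x)|\le1,\qquad|f_t'(x)-f_t'(y)|\le1.\tag{6}$$

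## III. Main Theory: Worst-Case LDA Misclassification Rates

In this section, we first prove a dimension-free bound. We then determine the possible score distributions and deduce the worst-case rate. Finally, we consider a prescribed graph.

### A. A Dimension-Free Upper Bound

The following lemma splits the non-Gaussianity of a score into two parts. Only the part $R$ grows with the graph.

*Lemma 1:* Let $X$ be centered and satisfy Assumptions 1–3. Let $S=w^TX$ have variance one and density $q$, and put $v=\Sigma w$. There are a random variable $R$ with $\mathbb ER=\mathbb E[RS]=0$ and a function $\tilde q$ with $\int\tilde q=1$ such that

$$\mathbb E[(S+R)f(S)]=\int f'\tilde q\quad\text{for every Lipschitz }f,\tag{7}$$

$$\mathbb ER^2\le\vartheta_G\sum_iv_i^2\Theta_{ii}(e^{2\varepsilon_i}-1)\le\kappa\vartheta_G(e^{2\varepsilon}-1),\tag{8}$$

$$\|\tilde q-q\|_1\le\sum_i|v_iw_i|\sqrt{2\varepsilon_i}\le\sqrt{2\kappa\varepsilon}.\tag{9}$$

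*Proof:* Let $F_i(\cdot|X_{-i})$ be the conditional CDF of $X_i$, and set $\eta_i=\Phi^{-1}(F_i(X_i|X_{-i}))$. Then $\eta_i$ is standard normal and independent of $X_{-i}$. Put

$$k_i(x|X_{-i})=\mathbb E[\eta_i\mathbf 1\{X_i>x\}\mid X_{-i}]=\phi\big(\Phi^{-1}(F_i(x|X_{-i}))\big).$$

For Lipschitz $g$ on $\mathbb R^p$, Fubini's theorem gives

$$\mathbb E[\eta_ig(X)]=\mathbb E\int\partial_ig(x,X_{-i})\,k_i(x|X_{-i})\,dx.$$

In particular, $s_i:=\mathbb E[\eta_iX_i]=\mathbb E\int k_i>0$. Let $Q_i$ be the probability measure whose density is $k_i/s_i$ times the density of $X_{-i}$. Then

$$\mathbb E[\eta_ig(X)]=s_i\,\mathbb E_{Q_i}[\partial_ig].\tag{10}$$

Since $k_i(X_i|X_{-i})=\phi(\eta_i)$, equation (2) yields

$$D_{\rm KL}(P\|Q_i)=-h(X_i|X_{-i})+\log s_i+\tfrac12\log(2\pi e)=\varepsilon_i+\tfrac12\log(s_i^2\Theta_{ii}).$$

The left side is nonnegative. Also, $s_i\Theta_{ii}=\mathbb E[\eta_i(\Theta X)_i]\le\sqrt{\Theta_{ii}}$ by the Cauchy–Schwarz inequality. Therefore

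$$D_{\rm KL}(P\|Q_i)\le\varepsilon_i,\qquad s_i^{-2}\le\Theta_{ii}e^{2\varepsilon_i}.\tag{11}$$

Now set $r_i=\eta_i/s_i-(\Theta X)_i$. Because $\mathbb E[\eta_iX_j]=s_i\mathbf 1\{i=j\}$, the vector $r$ is centered and uncorrelated with $X$, and

$$\mathbb E[r_ir_j]=\frac{\mathbb E[\eta_i\eta_j]}{s_is_j}-\Theta_{ij}.$$

Suppose $i\ne j$ are nonadjacent. Then $\eta_j$ is a function of $X_{-i}$, so $\mathbb E[\eta_i\eta_j]=0$, and also $\Theta_{ij}=0$. Thus $\mathrm{Cov}(r)$ fits $G$. With $R=v^Tr$, the first bound in (8) follows from (3) and (11).

Let $q_i$ be the density of $w^Tx$ under $Q_i$, and put $\tilde q=\sum_iv_iw_iq_i$. We have $\sum_iv_iw_i=1$ and $S+R=\sum_iv_i\eta_i/s_i$. Hence (10) gives (7), and Pinsker's inequality with (11) gives the first bound in (9).

The remaining bounds follow from $|v|^2\le\lambda_{\max}(\Sigma)$, $|w|^2\le\lambda_{\max}(\Theta)$, and $\Theta_{ii}\le\lambda_{\max}(\Theta)$. □

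*Theorem 1:* Under Assumptions 1–3, for any priors, every linear classifier satisfies

$$|\mathrm{err}-\mathrm{err}_{\mathcal N}|\le\sqrt{2\kappa\vartheta_G\varepsilon}\le\sqrt{2\kappa d\varepsilon},$$

where $\mathrm{err}_{\mathcal N}$ is its misclassification rate on $\mathcal N(\mu_\pm,\Sigma)$.

*Proof:* Fix a class and standardize the score of the classifier. Substituting $f_t$ in (7) gives

$$\Pr[S\le t]-\Phi(t)=\mathbb E[Rf_t(S)]+\int f_t'\,(q-\tilde q).\tag{12}$$

Constants may be subtracted from $f_t$ in the first term and from $f_t'$ in the second. By (6),

$$|\Pr[S\le t]-\Phi(t)|\le\frac{\sqrt{2\pi}}8(\mathbb ER^2)^{1/2}+\frac12\|q-\tilde q\|_1.\tag{13}$$

If $\varepsilon\le1/2$, then $e^{2\varepsilon}-1\le2(e-1)\varepsilon$, and (8)–(9) bound the right side by $1.3\sqrt{\kappa\vartheta_G\varepsilon}$. If $\varepsilon>1/2$, the claim is trivial. Averaging over the classes completes the proof. □

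*Remark 1:* The bound is uniform over linear rules. It therefore applies to SDA and $\mathcal{DBSDA}$ conditionally on any training set, for every sample size and penalty.

### B. The Possible Distributions of the Score

Let $\mathcal S$ be the set of densities of centered, unit-variance linear scores, over all graphs and distributions on $\mathbb R^p$ that satisfy Assumptions 1–3. From now on, $2\le d\le p$ and $c=\kappa d\varepsilon$.

*Theorem 2:* The set $\mathcal S$ approaches $\mathcal F_c$ in the following sense.

1) For every $q\in\mathcal F_c$, the density $(1-1/d)q+\phi/d$ lies in the $L^1$ closure of $\mathcal S$.
2) For each $C<\infty$, we have $\sup_{q\in\mathcal S}\inf_{q^*\in\mathcal F_c}\|q-q^*\|_1\to0$ as $d\to\infty$, uniformly over $p,\kappa,\varepsilon$ with $c\le C$.

*Proof:* For the first part, by (5) it suffices to approximate an arbitrary $q\in\mathcal F_{c'}$, where $c'=\kappa(d-1)\varepsilon$.

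We may assume that $q$ has variance one. Otherwise, replace it by $(1-t)q+\frac t2[q(\cdot-b)+q(\cdot+b)]$, where $tb^2$ is the missing variance. This does not increase $I$, and it moves $q$ by at most $2t$ in $L^1$.

Let $u=d^{-1/2}(1,\dots,1,0,\dots,0)^T$, with $d$ ones. For independent $S\sim q$ and $Z\sim\mathcal N(0,\mathbf I)$, put

$$X=\sqrt\kappa\,Su+(\mathbf I-uu^T)Z.\tag{14}$$

Then $\Sigma=\mathbf I+(\kappa-1)uu^T$. Assumptions 1 and 2 hold, with $G$ a clique on the first $d$ vertices.

The density of $X$ relative to $\mathcal N(0,\Sigma)$ is $(q/\phi)(u^Tx/\sqrt\kappa)$. Thus $\varepsilon_i=0$ for $i>d$. For $i\le d$, we use the Gaussian logarithmic Sobolev inequality [6]: the divergence from a Gaussian of variance $s^2$ is at most $s^2/2$ times the relative Fisher information. Applied conditionally on $X_{-i}$, it gives

$$\varepsilon_i\le\frac{\mathbb E[(q'(S)/q(S)+S)^2]}{2\kappa d\,\Theta_{ii}}=\frac{I(q)-1}{2(\kappa(d-1)+1)}\le\varepsilon.$$

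Since $u^TX/\sqrt\kappa=S$, we conclude that $q\in\mathcal S$.

For the second part, take any sequence of score densities $q_n$ with $d\to\infty$ and $c\to c_\infty\le C$. Then $\kappa\varepsilon=c/d\to0$, so Lemma 1 gives

$$\|\tilde q_n-q_n\|_1\to0,\qquad\mathbb E(S+R)^2\le1+2c_\infty+o(1).$$

By (7), the weak derivative of $\tilde q_n$ is $-\mathbb E[S+R|S=\cdot]\,q_n$, which is bounded in $L^1$. The $q_n$ are also tight. Hence a subsequence of $q_n$ converges in $L^1$ to a density $q$ with mean zero and variance at most one.

Applying the Cauchy–Schwarz inequality in (7) and passing to the limit gives

$$\Big(\int f'q\Big)^2\le(1+2c_\infty)\int f^2q\qquad(f\in C^1_c).$$

By (4), $q\in\mathcal F_{c_\infty}$. Its distance from $\mathcal F_c$ tends to zero, by (5) if $c_\infty>0$ and because $q=\phi$ otherwise. □

*Remark 2:* The assumptions constrain only entropies, so members of $\mathcal S$ can have infinite Fisher information. The Fisher-information constraint appears only in the limit.

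### C. The Exact Worst-Case Rate

Fix $z>0$. Let $\mathcal E$ be the supremum of the error of $\mathrm{sign}\,L$ over all pairs of classes at Mahalanobis distance $2z$ that satisfy Assumptions 1–3. Define

$$\Psi(c)=\max_{q\in\mathcal F_c}\int_z^\infty q,\qquad\sigma^2=\min_{a,b}\int(f_z-a-bx)^2\phi.$$

We have $\sigma>0$ because $f_z$ is not affine. In the probabilists' Hermite polynomials, $f_z=\phi(z)\sum_{j\ge1}H_{j-1}(z)H_{j-1}/j!$, so

$$\sigma^2=\phi(z)^2\sum_{j\ge3}\frac{H_{j-1}(z)^2}{j\cdot j!}.$$

*Theorem 3:* We have

$$1-\frac1d\le\frac{\mathcal E-\Phi(-z)}{\Psi(\kappa d\varepsilon)-\Phi(-z)}\le1+o(1),\tag{15}$$

where $o(1)\to0$ as $d\to\infty$, uniformly over $p\ge d$, $\kappa\ge1$, and $\varepsilon>0$. Moreover,

$$\Psi(c)-\Phi(-z)\sim\sigma\sqrt{2c}\quad(c\to0),\qquad\Psi(c)\to\frac1{1+z^2}\quad(c\to\infty).\tag{16}$$

*Proof:* We begin with the lower bounds. With $X$ as in (14), let

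$$P_-=\text{law of }(X-z\sqrt\kappa\,u),\qquad P_+=\text{law of }(z\sqrt\kappa\,u-X).\tag{17}$$

Then $L=u^Tx/\sqrt\kappa$, and the error of LDA is $\Pr[S>z]$. The construction in Theorem 2 now gives the left side of (15).

For small $c$, take a nonzero $g'\in C_c^\infty$ orthogonal to $1$ and $x$ in $L^2(\phi)$. Let $g$ be its primitive with $\int g\phi=0$. Then $g$ is bounded, and integration by parts shows that it is orthogonal to $x$ and $x^2$. For small $t$, the density $q=(1+tg)\phi$ has mean zero and variance one, and

$$I(q)-1=t^2\int\frac{g'^2\phi}{1+tg},\qquad\int_z^\infty q-\Phi(-z)=t\int g'f_z\phi.$$

Such functions $g'$ are dense in $\{1,x\}^\perp$. Hence $\Psi(c)-\Phi(-z)\ge(\sigma-o(1))\sqrt{2c}$ as $c\to0$. Since $\Psi$ is nondecreasing, the denominator in (15) is always positive.

For large $c$, fix $0<\alpha<1/(1+z^2)$. A centered two-point law with mass $\alpha$ just above $z$ has variance below one. Convolving it with a narrow Gaussian shows that $\lim_{c\to\infty}\Psi(c)\ge\alpha$. Cantelli's inequality bounds both $\Psi$ and $\mathcal E$ by $1/(1+z^2)$. This proves the second part of (16).

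For the right side of (15), note that $\mathcal E\le\sup_{q\in\mathcal S}\int_z^\infty q$, since $\mathcal S$ is closed under reflection. It suffices to consider sequences with $d\to\infty$ and $c\to c_\infty\in[0,\infty]$. The case $c_\infty=\infty$ follows from the preceding paragraph. The case $0<c_\infty<\infty$ follows from Theorem 2.

If $c_\infty=0$, Theorem 2 shows that $q\to\phi$ in $L^1$, uniformly over $\mathcal S$. Let $a,b$ attain the minimum that defines $\sigma$. The functions $f_z$ and $xf_z$ are bounded, and $q$ has the same first two moments as $\phi$. Therefore $\int(f_z-a-bx)^2q\to\sigma^2$. Since $R$ is orthogonal to $1$ and $S$, (12) gives

$$\mathcal E-\Phi(-z)\le(\sigma+o(1))\sqrt{\kappa d(e^{2\varepsilon}-1)}+\sqrt{\frac c{2d}}=(\sigma+o(1))\sqrt{2c}.$$

This proves the right side of (15). Combined with the left side along any sequence $d\to\infty$, it also completes (16). □

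*Remark 3:* Theorem 1, the left side of (15), and (16) show that

$$\mathcal E-\Phi(-z)\asymp\min\{1,\sqrt{\kappa d\varepsilon}\}$$

for every $d\ge2$, with constants depending only on $z$. The curve $\Psi$ joins the Gaussian rate at $c=0$ to the moment bound of [2] at $c=\infty$.

### D. The Threshold for a Prescribed Graph

For $\Theta$ fitting $G$, let $\Gamma(G,\Sigma,\varepsilon)$ be the supremum of $|P(H)-\mathcal N(H)|$. The supremum runs over half-spaces $H$ and over distributions $P$ that are Markov on $G$, have covariance $\Sigma$, and satisfy Assumption 3.

*Theorem 4:* Under Assumption 2,

$$\Phi\big(\sqrt{1+\vartheta_G\varepsilon/\kappa}\big)-\Phi(1)\le\Gamma(G,\Sigma,\varepsilon)\le\sqrt{2\kappa\vartheta_G\varepsilon}.$$

Thus, along any sequence with bounded $\kappa$, we have $\Gamma\to0$ if and only if $\vartheta_G\varepsilon\to0$.

*Lemma 2:* Let $G$ be connected, let $\Sigma\succ0$ be arbitrary, and let $J\succ\Theta$ fit $G$. There are centered distributions $P_t$, Markov on $G$ and with covariance $\Sigma$, that converge to $\mathcal N(0,J^{-1})$ in total variation as $t\to0$ and satisfy $\limsup\varepsilon_i\le\frac12\log(J_{ii}/\Theta_{ii})$.

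*Proof:* Let $P_t^0$ be $\mathcal N(0,J^{-1})$ conditioned on the box $[-t^{-1/4},t^{-1/4}]^p$. Its covariance $C_t$ tends to $J^{-1}$.

Choose an orthogonal $O$ such that each row of $(\Sigma-J^{-1})^{1/2}O$ has nonzero entries with distinct absolute values. Almost every $O$ has this property. Let $b_1,\dots,b_p$ be the columns of

$$\sqrt{p/t}\,\big(\Sigma-(1-t)C_t-t\mathbf I/12\big)^{1/2}O.$$

Let $P_t$ give weight $1-t$ to $P_t^0$, and weight $t/(2p)$ to the uniform law on each unit cube centered at $\pm b_k$. Its covariance is exactly $\Sigma$, and it converges as stated.

For small $t$, the $2p+1$ boxes have disjoint projections on every axis, so each coordinate identifies its box. Give each edge a factor that vanishes unless both endpoints identify the same box. Since $G$ is connected, these factors force all coordinates to agree. Within each box, the density is a product of vertex and edge factors. Thus the whole density factorizes over $G$, and $P_t$ is Markov.

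Finally, conditioning on the box gives $h_{P_t}(X_i|X_{-i})\ge(1-t)h_{P^0_t}(X_i|X_{-i})$. The right side tends to $\frac12\log(2\pi e/J_{ii})$, because $D_{\rm KL}(P_t^0\|\mathcal N(0,J^{-1}))\to0$ and $C_t\to J^{-1}$. Now apply (2). □

*Proof of Theorem 4:* The upper bound was proved in Theorem 1. For the lower bound, let $K$ attain $\vartheta_G$ and put

$$J=\Theta+\varepsilon\lambda_{\min}(\Theta)(K+\mathbf I).$$

Then $J_{ii}/\Theta_{ii}\le1+2\varepsilon<e^{2\varepsilon}$. Apply Lemma 2 to each component of $G$ and take the product. The resulting $P_t$ satisfies Assumption 3 for small $t$.

The largest $\lambda$ for which $Jv=\lambda\Theta v$ has a nonzero solution is at least $1+\vartheta_G\varepsilon/\kappa$. Normalize $w=\Theta v$ so that $w^T\Sigma w=1$. Then $w^TJ^{-1}w=1/\lambda$. Hence $P_t(w^Tx\le1)\to\Phi(\sqrt\lambda)$, whereas the Gaussian value is $\Phi(1)$. □

*Remark 4:* Trees and bipartite graphs have $\vartheta_G\le2$, whatever their degrees. In contrast, triangle-free graphs can have $\vartheta_G$ of order $p^{1/3}$ [7]. The threshold is therefore determined by neither the degree nor the clique size.

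## IV. The Minimax Classifier

In this section, we first construct a classifier from the score $L$. We then show that it is asymptotically minimax and compare it with LDA.

### A. A Soft-Threshold Discriminant Rule

Consider measurable functions $\omega:\mathbb R\to[0,1]$ with $\omega(y)+\omega(-y)=1$, and predict $+$ with probability $\omega(L(x))$. The error on either class has the form $\int\omega(y)q(z+y)\,dy$ for some $q\in\mathcal S$.

These functions form a weak-* compact convex set, and the error is bilinear and separately continuous. Sion's minimax theorem [8] gives

$$\Psi^*(c):=\max_{q\in\mathcal F_c}\int_0^\infty\min\{q(z+y),q(z-y)\}\,dy=\min_\omega\max_{q\in\mathcal F_c}\int\omega(y)q(z+y)\,dy.\tag{18}$$

Let $\omega_c$ attain the minimum.

For $c\to\infty$ we use an explicit rule. Put $b=z+1/z$, let $\omega_\infty(y)=\frac12(1+y/b)_+^2$ for $y\le0$, and extend it by $\omega_\infty(y)=1-\omega_\infty(-y)$. Then $\omega_\infty(y)\le\frac12(1+y/b)^2$ everywhere. Its error is therefore always at most

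$$\frac{(b-z)^2+1}{2b^2}=\frac1{2(1+z^2)}.\tag{19}$$

### B. Theoretical Properties

Define the minimax rate

$$\mathcal M=\sup_{\mu_\pm,\Sigma,G}\ \inf_{\text{classifiers}}\ \sup_{P_\pm}\ \mathrm{err},$$

where the suprema range over the same models as for $\mathcal E$. The classifier knows the means, the covariance, and the graph. It may be nonlinear and randomized.

*Theorem 5:* Fix $z>0$.

1) There is $c_0(z)>0$ such that $\Psi^*(c)=\Psi(c)$ for all $c\le c_0(z)$.
2) $\Psi^*(c)\to1/(2(1+z^2))$ as $c\to\infty$.
3) The bounds (15) hold, with the same uniformity, when $(\mathcal E,\Psi)$ is replaced by $(\mathcal M,\Psi^*)$.

*Proof:* Clearly $\Psi^*\le\Psi$. For the first part, let $q=\psi^2$, with $\psi\ge0$, attain $\Psi(c)$. By (18), it suffices to show that, for small $c$,

$$\psi(z-y)\ge\psi(z+y)\qquad(y>0).\tag{20}$$

On the Hilbert space $\{\psi\in H^1(\mathbb R):x\psi\in L^2\}$, consider the five quadratic forms

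$$\int\psi'^2,\quad\int\psi^2,\quad\int x\psi^2,\quad\int x^2\psi^2,\quad\int_z^\infty\psi^2.$$

Their differentials at the maximizer are linearly dependent. Otherwise, the implicit function theorem would let us increase the last form while fixing the others. Thus, in the sense of distributions,

$$a_0\psi''=\big(a_1+a_2x+a_3x^2+a_4\mathbf 1\{x>z\}\big)\psi\tag{21}$$

for constants $a_j$ that are not all zero.

As $c\to0$, compactness gives $q\to\phi$ in $L^1$, and so $\psi\to\sqrt\phi$ in $L^2$. The products of $\sqrt\phi$ with $1$, $x$, $x^2$, and $\mathbf 1\{x>z\}$ are linearly independent. We can therefore choose four functions in $C_c^\infty$ whose pairings with these products form an invertible matrix.

Testing (21) against these functions shows that $a_0\ne0$ for small $c$. With $a_0=1$, it also shows that

$$(a_1,a_2,a_3,a_4)\to(-\tfrac12,0,\tfrac14,0),$$

the coefficients of the equation solved by $\sqrt\phi$. By (21), $\psi\to\sqrt\phi$ locally in $H^2$, hence locally in $C^1$. Consequently, for small $c$,

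$$\psi'(z)<0,\qquad2a_2+4a_3z>0.$$

Moreover, $\psi>0$ everywhere. A zero of the nonnegative solution $\psi$ would be a double zero, which would force $\psi\equiv0$.

For $y\ge0$, set

$$W(y)=-\psi(z+y)\psi'(z-y)-\psi(z-y)\psi'(z+y).$$

Then $W(0)>0$, and (21) gives

$$W'(y)=-\big[a_4+(2a_2+4a_3z)y\big]\,\psi(z+y)\psi(z-y).$$

So $W$ increases on an initial interval, possibly empty, and decreases afterward. It is integrable because $\psi\in H^1$, and so it tends to zero. Hence $W\ge0$. The ratio $\psi(z-y)/\psi(z+y)$ equals one at $y=0$ and has derivative $W(y)/\psi(z+y)^2$. This proves (20).

For the second part, (19) gives the upper bound. For the lower bound, take a centered two-point law with mass $\alpha<1/(1+z^2)$ at $z$, and convolve it with a narrow Gaussian. The result lies in $\mathcal F_c$ for large $c$. Its component at $z$ is symmetric about $z$, so $\Psi^*(c)\ge\alpha/2$.

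For the third part, consider the pair (17) with $S\sim q$. The component orthogonal to $u$ is independent of $L$ and has the same law in both classes. The Bayes error of the pair is therefore

$$\int_0^\infty\min\{q(z+y),q(z-y)\}\,dy.$$

This functional is concave and $L^1$-continuous, and it equals $\Phi(-z)$ at $q=\phi$. The construction in Theorem 2 then gives $\mathcal M\ge(1-1/d)\Psi^*(c)+\Phi(-z)/d$, which is the lower bound.

For the upper bound, again let $d\to\infty$ and $c\to c_\infty$. There are three cases.

- If $c_\infty=0$, use $\mathcal M\le\mathcal E$, the first part, and Theorem 3.
- If $0<c_\infty<\infty$, the rule $\omega_c$ has error at most $\Psi^*(c)+o(1)$ by Theorem 2. The difference $\Psi^*(c)-\Phi(-z)$ stays bounded away from zero, by the first part and monotonicity.
- If $c_\infty=\infty$, use $\omega_\infty$, (19), and the second part. □

*Remark 5:* For $c\le c_0(z)$, ordinary LDA is thus asymptotically minimax among all classifiers, although its worst-case error exceeds the Gaussian one. For large $c$, the LDA projection still suffices, but the hard threshold loses a factor approaching two.

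## V. Examples

In this section, we first evaluate the bound on the simulation model of [1]. We then examine Assumption 1. All statements are analytic.

### A. The Autoregressive Model

The simulations in [1] use $\Sigma_{ij}=0.8^{|i-j|}$ and $\delta=(1,\dots,1,0,\dots,0)^T$ with ten ones. Let the classes be arbitrary Markov chains with densities and these moments, with $p\ge11$. Then $G$ is a path and $\vartheta_G=2$.

For the LDA score, $v=\delta/(2z)$, so only the first ten features enter the sums in (8) and (9). Direct calculation gives

$$4z^2=\frac{34}9,\qquad\sum_iv_i^2\Theta_{ii}=\frac{197}{17},\qquad\sum_i|v_iw_i|=1.$$

If these ten features have local divergence at most $\varepsilon\le0.1$, then (13) gives

$$|\mathrm{err}-\Phi(-z)|\le3\sqrt\varepsilon.$$

The remaining features may be arbitrarily far from Gaussian.

### B. Both Parts of Assumption 1 Are Needed

A sparse precision matrix alone is not enough. Take (14) with $d=p$, $\kappa=1$, and a fixed standardized non-Gaussian $q$ of finite Fisher information. Then $\Theta=\mathbf I$ and $\varepsilon=O(1/p)$, yet the score has density $q$ for every $p$.

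The Markov property alone is not enough either. Apply Lemma 2 on a path, with $u=p^{-1/2}(1,\dots,1)^T$, $\Theta=\mathbf I-uu^T/2$, and $J=(1+1/p)\mathbf I$. Then $\kappa=2$ and $\varepsilon=O(1/p)$, yet the standardized score along $u$ is close to $\mathcal N(0,1/2)$.

Both parts hold for Markov fields with linear conditional means. They also hold for Markov fields invariant under coordinate sign changes, and for linear acyclic structural equation models with independent noises, on the moral graph.

## VI. Related Work and Discussion

In this section, we compare the results with earlier work and state their limits.

The question comes from bound (1) of Xiong *et al.* [1]. Entropy factorization for Gaussian measures [9] controls the global divergence by a multiple of $\sum_i\varepsilon_i$, which still grows with $p$. For independent features, a dimension-free bound follows from the entropy power inequality [10]. Its extensions to dependent variables in [11] and [12] require conditions of positive-dependence type. Normal approximation under local dependence [13] assumes that distant variables are independent, which Markov fields need not satisfy. The dimension-free bounds of [14] concern coordinate marginals under a locality condition, whereas a discriminant score may involve every feature.

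Several of our tools are borrowed. The Gaussian quantile transform and its entropy calculation follow Talagrand [15] and Rioul [16]. Conditional centering is used in place of mixing by Comets and Janžura [17]. The link between Stein's method and Fisher information is developed in [18]. The substitution $q=\psi^2$ is standard in Fisher-information problems [4].

Least favorable pairs go back to Huber and Strassen [19]. Minimax rules are known for global divergence balls [20] and, among linear rules, for moment classes [2]. To our knowledge, the reduction of local divergence constraints to a Fisher-information ball is new, as are the resulting exact rates.

The results have three limits. First, for fixed $d$ we obtain the order of the excess error but not its constant. Second, for a prescribed graph we obtain the threshold but not the exact rate. Third, Theorems 3 and 5 concern known means and covariance, so they isolate the cost of non-Gaussianity from the cost of estimation. We also have not computed the largest admissible $c_0(z)$.

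## VII. Conclusion

In this paper, we determined how much local non-Gaussianity can cost LDA on a sparse graph. The cost does not depend on the dimension, and the worst-case excess error is of order $\min\{1,\sqrt{\kappa d\varepsilon}\}$. For large $d$, the worst-case rate is $\Psi(\kappa d\varepsilon)$ and the minimax rate is $\Psi^*(\kappa d\varepsilon)$. Both are given by one-dimensional variational problems, and they agree when $\kappa d\varepsilon$ is below a positive constant.
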